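\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{The Price of Large Deviations Inequalities\\ in Sampling with Two Hierarchies of Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample of size $k$ with prescribed inclusion probabilities cannot always meet the quotas of two hierarchies and also satisfy exponential tail bounds for all subsets. We find the worst-case order of magnitude by which the quotas of the second hierarchy must be relaxed. When a large constant factor may be lost in the exponent, it is $\ln\ln k$ for a Hoeffding-type bound and $\ln k$ for a Freedman-type bound. We also find it for every larger loss factor.
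\end{abstract}

Fix integers $n\geq k\geq 1$ and a vector $x\in[0,1]^n$ whose coordinates add up to\footnote{Coordinates are written as superscripts, $y^A:=\sum_{i\in A}y^i$, and $[n]:=\{1,\dots,n\}$. The letters $c$ and $C$ denote positive universal constants, which may differ from one occurrence to the next.} $k$. An \emph{$x$-sample} is a random set $S\subset[n]$ of size $k$ with $\PP[i\in S]=x^i$ for all $i$. For $A\subset[n]$ put
\[
\alpha:=\frac1k\,x^A\qquad\text{and}\qquad \eta:=\frac1k\sum_{i\in A}x^i(1-x^i).
\]
We consider two tail bounds, each with a \emph{loss factor} $\kappa$, and each required to hold for all $A\subset[n]$ and all $\delta>0$:
\begin{align}
\PP\left[\left|\tfrac1k|S\cap A|-\alpha\right|\geq\delta\right]&\leq 2\exp\left(-\delta^2\,\frac k\kappa\right),\tag{H}\label{H}\\
\PP\left[\left|\tfrac1k|S\cap A|-\alpha\right|\geq\delta\right]&\leq 2\exp\left(-\frac{\delta^2}{\eta+\delta}\cdot\frac k\kappa\right).\tag{F}\label{F}
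\end{align}
The first is of Hoeffding's type. The second is of Freedman's (or Bernstein's) type, and is much stronger for light sets. In answer to a question of Nisan, Foster and Hart [2024] give bounds of both types, with a small constant $\kappa$, for the pivotal method of Deville and Till\'e [1998]; see also Srinivasan [2001].

Their ``in order'' procedure has an additional property: every prefix $I$ of the order gets its \emph{quota}, meaning that $|S\cap I|$ is always $\lfloor x^I\rfloor$ or $\lceil x^I\rceil$. With a suitable schedule, the pivotal method does the same for all the sets of any one \emph{hierarchy}, i.e., a family in which every two sets are nested or disjoint. Thus one hierarchy of quotas comes for free.

Populations are often classified in two ways, such as by location and by size, or by date of entry and by date of exit. For any two hierarchies there is still an $x$-sample that meets all the quotas (Knuth [1995]; Budish, Che, Kojima, and Milgrom [2013]), but the tail bounds may be lost entirely. For example, let the elements be the edges of a cycle of length $2k$, with $x^i=1/2$, and require one sampled edge at each vertex. The two alternating matchings are then the only possible samples.

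Say that $S$ has \emph{slack} $D$ on a hierarchy if $\bigl||S\cap I|-x^I\bigr|\leq D$ always holds for all its sets $I$. How much slack is needed to restore the tail bounds? We show that, for every $\kappa$ above a universal constant, the worst-case answer is, up to universal constant factors,
\begin{equation}\label{eq:D}
D_{\rm H}:=\ln\left(2+\frac{\ln k}{\ln\kappa}\right)\ \text{ for (\ref{H}),}\qquad
D_{\rm F}:=1+\frac{\ln k}{\ln\kappa}\ \text{ for (\ref{F}).}
\end{equation}
This much slack on the second hierarchy suffices while the quotas of the first are met exactly (Theorem \ref{th:upper}). It is necessary even when both hierarchies may use it (Theorem \ref{th:lower}). For constant $\kappa$ the two prices are $\ln\ln k$ and $\ln k$. The upper bounds are existence results: we do not study running time, and our constants are large.

Earlier results for two families of constraints either bound the tails only for special sets $A$ (Gandhi, Khuller, Parthasarathy, and Srinivasan [2006]; Akbarpour and Nikzad [2020]), or scale down the inclusion probabilities (Chekuri, Vondr\'ak, and Zenklusen [2011]), or allow slack. Closest to us is Bansal [2019], who obtains bounds like (\ref{F}) for every iterated rounding scheme that leaves a fixed fraction of the dimensions free. Together with the blocks of Bohus [1990], his method yields logarithmic slack with constant $\kappa$. What is new here is going below the logarithm, and the two lower bounds. Going below it must use something special to two hierarchies, because three orders may require logarithmic slack even with no tail requirement (Newman, Neiman, and Nikolov [2012]).

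\section{Potential-Based Moves}

In the first three sections $E$ is a finite set with two linear orders, and subsets of $E$ carry the induced orders. For $y\in\RR^E$ let
\[
\disc(y):=\max\{|y^I|: I\text{ is a prefix of one of the two orders}\}.
\]
We seek a random vector of signs with small $\disc$ and a small moment generating function. We will move from $0$ to a vertex of $[-1,1]^E$ without increasing a given potential, and randomize only at the end. An element $i$ is \emph{undecided} at $y$ if $|y^i|<1$.

Let $\kappa\geq1$. A smooth function $\Phi$ on $[-1,1]^E$ is a \emph{$\kappa$-potential} if, at every point and for every nonempty $F\subset E$, each subspace of $\RR^F$ on which the Hessian of $\Phi$ is positive definite has dimension less than $|F|/\kappa$. This property is kept when some coordinates are fixed and the others are translated and rescaled.

\begin{lemma}\label{l:face}
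Let $\Phi$ be a $\kappa$-potential, and let $P\subset[-1,1]^E$ be a polytope whose points all agree outside a nonempty set $F$. Then the minimum of $\Phi$ over $P$ is attained on a face of dimension less than $|F|/\kappa$. In particular, it is attained at a vertex if $|F|\leq\kappa$.
\end{lemma}

\begin{proof}
For $\gamma>0$, a minimizer of $\Phi(y)-\gamma\|y\|_2^2$ over $P$ lies in the relative interior of some face. The Hessian of $\Phi$ there is positive definite along this face, whose dimension is therefore less than $|F|/\kappa$. The union of all such faces is compact; let $\gamma\to0$.
\end{proof}

Our potentials are roots of the moment generating function of independent signs.\footnote{Minimizing a pessimistic estimator along directions of concavity is the method of Harvey and Olver [2014]. The dimension count in Lemma \ref{l:pot} is a dual form of the ``sub-isotropic'' steps of Bansal [2019].} For $\theta\in\RR^E$ put
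\[
\Phi_{\kappa,\theta}(y):=\prod_{i\in E}\left(\cosh(\kappa\theta^i)+y^i\sinh(\kappa\theta^i)\right)^{1/\kappa}.
\]
The $i$th factor equals $\exp(\theta^iy^i)$ when $y^i=\pm1$. For the other factors use Jensen's inequality and Hoeffding's lemma (see the Appendix), to get
\begin{equation}\label{eq:sandwich}
e^{\langle\theta,y\rangle}\leq\Phi_{\kappa,\theta}(y)\leq\exp\Bigl(\langle\theta,y\rangle+\frac\kappa2\sum_{i\text{ undecided}}(\theta^i)^2\Bigr).
\end{equation}

\begin{lemma}\label{l:pot}
Every finite sum $\sum_\theta p_\theta\Phi_{\kappa,\theta}$ with $p_\theta\geq0$ is a $\kappa$-potential.
\end{lemma}

\begin{proof}
The logarithm $\psi$ of each factor satisfies $\psi''=-\kappa(\psi')^2$. Hence the Hessian of the sum is $Y-\kappa\operatorname{diag}(Y)$, where
\[
Y:=\sum_\theta p_\theta\,\Phi_{\kappa,\theta}\,(\nabla\ln\Phi_{\kappa,\theta})(\nabla\ln\Phi_{\kappa,\theta})^{\top}
\]
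is positive semidefinite. Restrict $Y$ to $F$, delete its zero rows and columns, and rescale the coordinates so that its diagonal entries are $1$. The trace is now at most $|F|$, and so fewer than $|F|/\kappa$ eigenvalues exceed $\kappa$.
\end{proof}

\section{Signing Almost All the Elements}

Partial coloring decides half of the elements at a constant cost in $\disc$, and hence all but an $\varepsilon$ fraction at a cost of order $\ln(1/\varepsilon)$. The following lemma, which is the main step of the paper, nearly decides as many at a cost that does not depend on $\varepsilon$.

\begin{lemma}\label{l:main}
Let $\varepsilon=2^{-q}$ for an integer $q\geq1$, let $\kappa\geq\varepsilon^{-12}$, and let $\Phi$ be a $\kappa$-potential. There is $u\in[-1,1]^E$ such that $\Phi(u)\leq\Phi(0)$, $\disc(u)\leq8$, and $|u^i|\geq1-2\varepsilon$ for all but at most $C\varepsilon|E|+1$ elements $i$.
\end{lemma}

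Pairing neighbors in each order produces cycles on which the signs should alternate, and the difficulty is that these cycles may be long. We split $E$ into a part where short cycles are available and a part where small sets expand. In the second part we cut the cycles, and cancel the resulting errors by a small electrical flow.

\medskip
\begin{proof}
Put
\[
M:=\varepsilon^{-12},\qquad R:=\varepsilon^{-11},\qquad \lambda:=\varepsilon^{8}.
\]
Let $G$ be the multigraph on $E$ that has, for each of the two orders, an edge between every two consecutive elements. As long as possible, remove a nonempty set $U$ of at most $M$ elements that has at most $\varepsilon|U|$ edges to the other elements not yet removed. Let $U_1,U_2,\dots$ be the removed sets and $E'$ the remainder. At most $\varepsilon|E|$ edges join different classes of the partition $U_1,U_2,\dots,E'$, and
\begin{equation}\label{eq:expand}
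\begin{array}{c}
\text{every nonempty $U\subset E'$ with $|U|\leq M$ has}\\
\text{more than $\varepsilon|U|$ edges to $E'\setminus U$.}
\end{array}
\end{equation}
We start from $u=0$.

\medskip
\emph{Step 1: The removed sets.} A \emph{run} is a maximal interval of one of the orders that lies in a single class. There are at most $\varepsilon|E|+2$ runs. View each element of $E\setminus E'$ as an edge that joins its run in the first order to its run in the second. In this multigraph, take out cycles until a forest remains. The elements of the forest, at most $\varepsilon|E|+1$ in number, keep the value $u^i=0$.

Each run in $E\setminus E'$ contains an even number of the other elements; pair these consecutively within the run. The pairs of the two orders form disjoint even cycles. Each cycle lies in one $U_j$, and so has at most $M\leq\kappa$ elements. For each cycle in turn, apply Lemma \ref{l:face} to the line segment between its two alternating signings: one of them does not increase $\Phi$, and we adopt it. A prefix splits at most one pair of its own order, so this step contributes at most $1$ to $\disc(u)$.

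If $E'$ is empty we are done. Otherwise $m:=|E'|>M$, by (\ref{eq:expand}). From now on we work in $E'$.

\medskip
\emph{Step 2: Cutting the cycles.} In each order pair the first element with the second, the third with the fourth, and so on. These pairs are the edges of a graph on $E'$ whose components are paths and even cycles. Also divide each order into \emph{blocks} of $R$ consecutive elements, adding the remainder to the last block. As $R$ is even, each pair lies in a block of its own order, and each block has fewer than $R$ pairs.

Along each path or cycle mark successive disjoint stretches of $R$ pairs, until fewer than $R$ pairs are left. Any $s$ stretches contain pairs from at least $s$ blocks. By Hall's theorem we can therefore delete one pair from each stretch, with at most one deleted pair in each block. Call the resulting components \emph{pieces}; each has at most $3R$ elements.

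Let $W$ be the space of $v\in\RR^{E'}$ such that $v^i+v^j=0$ for every remaining pair $\{i,j\}$. It has one free parameter for each piece, and $|v^i|$ is constant on each piece. Moreover,
\begin{equation}\label{eq:three}
\begin{array}{c}
\text{the sum of $v\in W$ over a block, or over an initial part}\\
\text{of a block, reduces to at most three of its terms}
\end{array}
\end{equation}
(those of the deleted pair, and the last one).

\medskip
\emph{Step 3: Few small eigenvalues.} Let $\Gamma$ be the graph on $E'\times\{1,2\}$ with a \emph{rung} between $(i,1)$ and $(i,2)$ for every $i$, and a \emph{rail} between $(i,s)$ and $(j,s)$ whenever $i,j$ are consecutive in order $s$. Its degrees are at most $3$. Let $\Delta$ be its Laplacian, so that
\[
\langle\Delta f,f\rangle=\sum_{\{a,b\}\in\Gamma}(f(a)-f(b))^2,
\]
and let $Z$ be the span of the eigenvectors of $\Delta$ with eigenvalue at most $\lambda$. We claim that\footnote{Expansion of small sets is known to limit the number of small eigenvalues; see Arora, Barak, and Steurer [2015]. The test function below follows Lyons and Oveis Gharan [2018].}
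\begin{equation}\label{eq:dimZ}
\dim Z\leq C\varepsilon^{12}m.
\end{equation}

Consider a set $T$ of at most $M$ vertices of $\Gamma$, with edge boundary $\partial T$. Let $U$ and $U'$ be the sets of elements that have, respectively, two copies and one copy in $T$. The rungs give $|U'|\leq|\partial T|$. An edge of $G$ from $U$ to $E'\setminus U$ is a rail that either belongs to $\partial T$ or ends at the copy in $T$ of an element of $U'$. Thus $\varepsilon|U|\leq|\partial T|+2|U'|\leq3|\partial T|$ by (\ref{eq:expand}), and so
\[
|T|=2|U|+|U'|\leq\frac7\varepsilon\,|\partial T|.
\]
Let $g\geq0$ be supported on at most $M$ vertices. Applying this to the level sets of $g^2$, and then using the Cauchy--Schwarz inequality, gives
\[
\frac\varepsilon7\|g\|_2^2\leq\sum_{\{a,b\}\in\Gamma}|g(a)^2-g(b)^2|\leq\sqrt6\,\|g\|_2\,\langle\Delta g,g\rangle^{1/2}.
\]
Hence $\langle\Delta g,g\rangle\geq\varepsilon^2\|g\|_2^2/294$.

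Put $h:=(\dim Z/(2m))^{1/2}$. If $h^2<4/M$ then (\ref{eq:dimZ}) holds, so assume otherwise. The orthogonal projection on $Z$ has a diagonal entry that is at least $h^2$. Normalizing the corresponding column gives a unit vector $\varphi\in Z$ with a coordinate that is at least $h$. The function $g:=\max\{\varphi-h/2,0\}$ is supported on at most $4/h^2\leq M$ vertices. It is a nondecreasing $1$-Lipschitz function of $\varphi$, and therefore
\[
\frac{\varepsilon^2}{294}\|g\|_2^2\leq\langle\Delta g,g\rangle\leq\langle\Delta\varphi,g\rangle\leq\lambda\|g\|_2.
\]
So $h/2\leq\|g\|_2\leq294\,\varepsilon^6$, which proves (\ref{eq:dimZ}).

\medskip
\emph{Step 4: The correction.} For $v\in W$ let $\bar v_s$ be obtained by averaging $v$ within each block of order $s$. Put $\beta_v(i,1):=\bar v_1^i$ and $\beta_v(i,2):=-\bar v_2^i$. By (\ref{eq:three}),
\begin{equation}\label{eq:beta}
\|\beta_v\|_2^2\leq\min\left\{\frac6R\|v\|_2^2,\ \frac{18m}{R^2}\|v\|_\infty^2\right\}.
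\end{equation}
On the subspace $W_0:=\{v\in W:\beta_v\perp Z\}$, define $f_v\in Z^\perp$ by $\Delta f_v=\beta_v$, and put $z_v^i:=f_v(i,1)-f_v(i,2)$. Both depend linearly on $v$, and
\begin{equation}\label{eq:energy}
\|z_v\|_2^2\leq\langle\Delta f_v,f_v\rangle\leq\|\beta_v\|_2^2/\lambda.
\end{equation}
In particular $\|z_v\|_2^2\leq6\varepsilon^3\|v\|_2^2$. Since $6\varepsilon^3<1$, the linear map
\[
v\longmapsto u_v:=\frac{v-z_v}{1+\varepsilon}
\]
is one-to-one on $W_0$. Consider the polytope
\[
P:=\{v\in W_0:\ \|v\|_\infty\leq1,\ \ |f_v(a)-f_v(b)|\leq\varepsilon\text{ for all }\{a,b\}\in\Gamma\}.
\]
It contains $0$, and $u_v\in[-1,1]^{E'}$ for every $v\in P$.

Let $v\in P$ and let $I$ be a prefix of order $s$. The edges that leave $I\times\{s\}$ are the rungs of $I$ and at most one rail. Summing the equation $\Delta f_v=\beta_v$ over this set thus gives $|z_v^I-\bar v_s^I|\leq\varepsilon$. Also $|v^I-\bar v_s^I|\leq6$ by (\ref{eq:three}), as complete blocks cancel. Therefore $\disc(u_v)\leq7$.

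\medskip
\emph{Step 5: Counting.} Keep the coordinates of Step 1 fixed and apply Lemma \ref{l:face} to the image of $P$. We get a point $v$, in a face of $P$ of dimension less than $m/\kappa\leq\varepsilon^{12}m$, such that setting $u=u_v$ on $E'$ does not increase $\Phi$.

By (\ref{eq:beta}) and (\ref{eq:energy}), the number of edge constraints that are tight at $v$ is at most $18m/(R^2\lambda\varepsilon^2)=18\varepsilon^{12}m$. Let $N$ be the number of pieces on which $|v^i|<1$. The smallest face that contains $v$ has dimension at least $N-\dim Z-18\varepsilon^{12}m$, so $N\leq C\varepsilon^{12}m$ by (\ref{eq:dimZ}). These pieces contain at most $3RN\leq C\varepsilon m$ elements. Every other element of $E'$ has $|u^i|\geq(1-\varepsilon)/(1+\varepsilon)\geq1-2\varepsilon$.
\end{proof}

\section{Signing All the Elements}

We now group several moves into a \emph{round}, which may start at any point of the cube.

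\begin{lemma}\label{l:round}
There is a universal $\bar\kappa\geq2^{28}$ with the following property. Let $\kappa\geq\bar\kappa$, let $\Phi$ be a $\kappa$-potential, and let $y\in[-1,1]^E$ have $a$ undecided elements. Then there is $\tilde y\in[-1,1]^E$ with at most $\kappa^{-1/14}a$ undecided elements, $\Phi(\tilde y)\leq\Phi(y)$, and $\disc(\tilde y-y)\leq20$.
\end{lemma}

\begin{proof}
Only undecided elements will move. Suppose first that $1\leq a\leq\kappa$. Apply Lemma \ref{l:face} to the quota polytope of $(1+y)/2$ for the two orders on these elements (see the Appendix), mapped back to $[-1,1]^E$. We get a vector of signs $\tilde y$ with $\disc(\tilde y-y)\leq2$.

Now let $a>\kappa$. Put $q:=\lfloor\frac1{12}\log_2\kappa\rfloor$, $\varepsilon:=2^{-q}$, and $b:=1-5\varepsilon$. Then $\varepsilon a\geq1$, and $b>0$ when $\bar\kappa$ is large. Let $G_\ell$ be the grid that divides $[-b,b]$ into $2^\ell$ intervals of length $s_\ell:=2^{1-\ell}b$. Call the elements with $|y^i|\leq b$ \emph{live}, and attach each of them to a nearest point of $G_q$, which is within $\varepsilon$ of its value.

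For $\ell=q,\dots,1$ do the following. Let $E_\ell$ be the set of live elements whose attached point is not in $G_{\ell-1}$. Apply Lemma \ref{l:main} on $E_\ell$ to $u\mapsto\Phi(y+s_\ell u)$, where $y$ is the current point, and move to $y+s_\ell u$. If $|u^i|\geq1-2\varepsilon$, shift the attached point of $i$ by $s_\ell$ in the direction of $u^i$, which puts it in $G_{\ell-1}$. Otherwise $i$ ceases to be live.

A live element always stays within $\varepsilon+2\varepsilon\sum_\ell s_\ell\leq5\varepsilon$ of its attached point. Since a point of $G_\ell\setminus G_{\ell-1}$ is at distance at least $s_\ell$ from $\pm b$, all the points $y+s_\ell u$ considered above lie in the cube. The total change in $\disc$ is at most $8\sum_\ell s_\ell\leq16$. At the end the live elements are within $10\varepsilon$ of $\pm1$, and at most $q(C\varepsilon a+1)$ elements have ceased to be live. Thus the current point satisfies
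\[
\mu:=\sum_{i\in E}(1-|y^i|)\leq Cq\varepsilon a.
\]

Let $E_+$ and $E_-$ be the sets of undecided elements with $y^i\geq0$ and with $y^i<0$. In each order divide $E_+$ greedily into at most $\mu+1$ intervals, on each of which the sum of $1-y^i$ is at most $2$. Consider the polytope of points of the cube that agree with $y$ outside $E_+$ and have the same sums as $y$ on all these intervals. The terms $1-y^i$ remain nonnegative throughout this polytope, so each of its points differs from $y$ by at most $2$ in $\disc$. Lemma \ref{l:face} gives one that does not increase $\Phi$ and has at most $a/\kappa+2(\mu+1)$ undecided elements in $E_+$. Treat $E_-$ symmetrically.

At most $Cq\varepsilon a\leq C\kappa^{-1/12}(\ln\kappa)\,a$ elements remain undecided. This is at most $\kappa^{-1/14}a$ when $\bar\kappa$ is large.
\end{proof}

\begin{proposition}\label{p:signs}
Let $\kappa\geq\bar\kappa$ and $m:=|E|\geq1$.

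\textbf{(i)} There is a random $\sigma\in\{-1,1\}^E$ with mean $0$ that always satisfies $\disc(\sigma)\leq C(1+\ln m/\ln\kappa)$, and
\[
\EE\,e^{\langle\theta,\sigma\rangle}\leq\exp\left(\kappa\|\theta\|_2^2/2\right)\quad\text{for all }\theta\in\RR^E.
\]

\textbf{(ii)} There is a random $\sigma\in\{-1,1\}^E$ with mean $0$ that always satisfies $\disc(\sigma)\leq C\ln(2+\ln m/\ln\kappa)$, and
\[
\EE\,e^{\langle\theta,\sigma\rangle}\leq\exp\left(\kappa m\|\theta\|_\infty^2\right)\quad\text{for all }\theta\in\RR^E.
\]
\end{proposition}

\begin{proof}
In either case let $\Sigma$ be the set of sign vectors that satisfy the stated bound on $\disc$, and let $B(\theta)$ be the stated bound on the expectation. It suffices to find, for any finitely many weights $p_\theta\geq0$, some $\sigma\in\Sigma$ with
\begin{equation}\label{eq:dual}
\sum_\theta p_\theta e^{\langle\theta,\sigma\rangle}\leq\sum_\theta p_\theta B(\theta).
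\end{equation}
Indeed, the minimax theorem\footnote{It is used in the same way by Dadush, Garg, Lovett, and Nikolov [2019].} then gives a distribution on $\Sigma$ that works for any given finite set of vectors $\theta$, and compactness gives one that works for all of them. Its mean is $0$ because $B(\theta)=1+O(\|\theta\|_2^2)$ near $0$.

(i) Start at $0$ and apply Lemma \ref{l:round} repeatedly to $\Phi:=\sum_\theta p_\theta\Phi_{\kappa,\theta}$. After at most $1+14\ln m/\ln\kappa$ rounds we reach a sign vector $\sigma$ with $\Phi(\sigma)\leq\Phi(0)$. By (\ref{eq:sandwich}) this gives (\ref{eq:dual}).

(ii) Here later rounds may use larger loss factors, because they involve fewer elements. Put $\kappa_0:=\kappa$, $m_0:=m$, and
\[
\kappa_{j+1}:=\kappa_j^{29/28},\qquad m_{j+1}:=\kappa_j^{-1/14}m_j,\qquad V_j:=\frac12\sum_{l\geq j}\kappa_lm_l.
\]
Then $\kappa_{j+1}m_{j+1}=\kappa_j^{-1/28}\kappa_jm_j\leq\kappa_jm_j/2$, and so $V_0\leq\kappa m$. Start at $y_0=0$, and obtain $y_{j+1}$ from $y_j$ by applying Lemma \ref{l:round} to the $\kappa_j$-potential
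\[
\Phi_j:=\sum_\theta p_\theta\exp\left(V_{j+1}\|\theta\|_\infty^2\right)\Phi_{\kappa_j,\theta}.
\]
The point $y_j$ has at most $m_j$ undecided elements. Put
\[
\Lambda_j:=\sum_\theta p_\theta\exp\left(\langle\theta,y_j\rangle+V_j\|\theta\|_\infty^2\right).
\]
By (\ref{eq:sandwich}) we have $\Lambda_{j+1}\leq\Phi_j(y_{j+1})\leq\Phi_j(y_j)\leq\Lambda_j$. As soon as $(29/28)^j>14\ln m/\ln\kappa$ we have $m_{j+1}<1$, and so $\sigma:=y_{j+1}$ is a sign vector with $\disc(\sigma)\leq20(j+1)$. The inequality $\Lambda_{j+1}\leq\Lambda_0$ gives (\ref{eq:dual}).
\end{proof}

\section{Two-Hierarchy Procedures $\mathfrak{Y}$}

Let $\mathcal H_1$ and $\mathcal H_2$ be hierarchies on $[n]$; we may assume that $[n]\in\mathcal H_1$. List the population so that every set of $\mathcal H_2$ is an interval of the list. Let $\kappa\geq32\bar\kappa$ and put $\kappa':=\kappa/32$. Assume for now that all the $x^i$ are multiples of $2^{-T}$. The procedure removes one binary digit at each step.\footnote{Rounding digit by digit is classical; see Lov\'asz, Spencer, and Vesztergombi [1986], and Doerr, Friedrich, Klein, and Osbild [2006] for an unbiased version.}

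\begin{quotation}
\noindent\textbf{Procedure $\mathfrak Y$.} Put $X_T:=x$. For $\ell=T,\dots,1$, obtain $X_{\ell-1}$ from $X_\ell$ as follows.

\textbf{(1)} Call $i$ \emph{odd} if $2^\ell X_\ell^i$ is an odd integer. Go through the sets of $\mathcal H_1$ by increasing size, and in each set pair up the odd elements that are still unpaired, leaving at most one. Since $2^\ell k$ is even, all the odd elements end up in pairs $(i_p,j_p)$, $p=1,\dots,m$, and $m\leq2^{\ell-1}k$.

\textbf{(2)} Order the pairs in two ways: by the position of $i_p$ in the list, and by the position of $j_p$. Draw signs $\sigma^1,\dots,\sigma^m$ for these two orders from Proposition \ref{p:signs}, with loss factor $\kappa'$.

\textbf{(3)} For every $p$ add $2^{-\ell}\sigma^p$ to coordinate $i_p$ and subtract it from coordinate $j_p$.

The sample is $S:=\{i:X_0^i=1\}$.
\end{quotation}

We write $\mathfrak Y_{\rm F}$ when part (i) of the proposition is used, and $\mathfrak Y_{\rm H}$ when part (ii) is used. Recall $D_{\rm F}$ and $D_{\rm H}$ from (\ref{eq:D}).

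\begin{theorem}\label{th:upper}
There are universal constants $\kappa^*$ and $C$ such that, for every $\kappa\geq\kappa^*$, every $x\in[0,1]^n$ with integer sum $k\geq1$, and every two hierarchies $\mathcal H_1,\mathcal H_2$ on $[n]$:

\textbf{(i)} there is an $x$-sample that satisfies (\ref{F}), meets the quotas of $\mathcal H_1$, and has slack $CD_{\rm F}$ on $\mathcal H_2$;

\textbf{(ii)} there is an $x$-sample that satisfies (\ref{H}), meets the quotas of $\mathcal H_1$, and has slack $CD_{\rm H}$ on $\mathcal H_2$.
\end{theorem}

\begin{proof}
First let $x$ be dyadic, and use $\mathfrak Y_{\rm F}$ for (i) and $\mathfrak Y_{\rm H}$ for (ii).

Let $I$ be a singleton or a set of $\mathcal H_1$. At step $\ell$ it splits one pair if $2^\ell X_\ell^I$ is odd, and none otherwise. In the former case its weight moves to a neighboring multiple of $2^{-\ell}$, and so it never leaves $[\lfloor x^I\rfloor,\lceil x^I\rceil]$. Thus $X_0\in\{0,1\}^n$, $|S|=k$, and the quotas of $\mathcal H_1$ are met. The sequence $X_T,\dots,X_0$ is a martingale, so $\PP[i\in S]=x^i$.

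For $I\in\mathcal H_2$, the sets $\{p:i_p\in I\}$ and $\{p:j_p\in I\}$ are intervals in the respective orders on the pairs. The weight of $I$ therefore changes at step $\ell$ by at most $4\cdot2^{-\ell}\disc(\sigma)$. Since $\ln m/\ln\kappa'\leq\ell+2\ln k/\ln\kappa$, summing over $\ell$ gives slack $CD_{\rm F}$ and $CD_{\rm H}$, respectively.

Fix $A\subset[n]$ and $t\in\RR$. For $\mathfrak Y_{\rm H}$, the increment of $tX^A$ at step $\ell$ is $\langle\theta,\sigma\rangle$ with $\|\theta\|_\infty\leq2^{-\ell}|t|$. The conditional expectation of its exponential is thus at most $\exp(2^{-\ell-1}\kappa'kt^2)$, and so
\begin{equation}\label{eq:mgfH}
\EE\exp\left(t(|S\cap A|-x^A)\right)\leq\exp(\kappa'kt^2/2).
\end{equation}

For $\mathfrak Y_{\rm F}$, let $|t|\leq1/(4\kappa')$, and put $s_\ell:=4\kappa't^2(1-2^{-\ell})\leq|t|$ and
\[
Q(y):=\sum_{i\in A:\,x^i\leq1/2}y^i+\sum_{i\in A:\,x^i>1/2}(1-y^i).
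\]
At step $\ell$ the set $A$ has at most $2^\ell Q(X_\ell)$ odd elements. The coefficients of the affine function $ty^A+s_{\ell-1}Q(y)$ vanish outside $A$ and are at most $2|t|$ in absolute value. Its increment at step $\ell$ is therefore $\langle\theta,\sigma\rangle$ with $\|\theta\|_2^2\leq8t^22^{-\ell}Q(X_\ell)$. Since $s_\ell-s_{\ell-1}=4\kappa't^22^{-\ell}$, we get
\[
\EE\left[\exp\left(tX_{\ell-1}^A+s_{\ell-1}Q(X_{\ell-1})\right)\mid X_\ell\right]\leq\exp\left(tX_\ell^A+s_\ell Q(X_\ell)\right).
\]
Iterating, and using $s_0=0$ and $Q(x)\leq2k\eta$, yields
\begin{equation}\label{eq:mgfF}
\EE\exp\left(t(|S\cap A|-x^A)\right)\leq\exp(8\kappa'k\eta t^2)\quad\text{for }|t|\leq\frac1{4\kappa'}.
\end{equation}

Now let $x$ be arbitrary. Its quota polytope for $\mathcal H_1$ has integral vertices, so $x$ is a limit of dyadic points of this polytope. Take a convergent subsequence of the distributions of the corresponding samples. The inclusion probabilities, the quotas, the slack, and (\ref{eq:mgfH}) or (\ref{eq:mgfF}) all pass to the limit.

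Finally apply Markov's inequality. Taking $t=\pm\delta/\kappa'$ in (\ref{eq:mgfH}) bounds each tail by $\exp(-\delta^2k/(2\kappa'))$, which gives (\ref{H}). Taking $t=\pm\delta/(16\kappa'(\eta+\delta))$ in (\ref{eq:mgfF}) bounds each tail by $\exp(-\delta^2k/(32\kappa'(\eta+\delta)))$, which gives (\ref{F}).
\end{proof}

\section{Lower Bounds}

The hard instances come from a rooted forest, whose nodes are listed once in preorder (each node before its descendants) and once in postorder (each node after them), with the same left-to-right arrangement. Small slack prevents the sample from containing a whole path from a root to a leaf, whereas the tail bounds force it to contain one.\footnote{Paths and sets of siblings are also played against each other in Hoffman's example on the discrepancy of a union of two set systems; see Matou\v sek [1999, Chapter 4].}

\begin{theorem}\label{th:lower}
There are universal constants $\kappa^*$ and $c>0$ such that, for every $\kappa\geq\kappa^*$ and $k\geq1$, with $n=2k$ and $x^i=1/2$ for all $i$:

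\textbf{(i)} there are two orders on $[n]$ for which every $x$-sample that satisfies (\ref{F}) has, with probability at least $1/2$, a prefix $I$ with $\bigl||S\cap I|-x^I\bigr|\geq cD_{\rm F}$;

\textbf{(ii)} there are two orders on $[n]$ for which every $x$-sample that satisfies (\ref{H}) has, with probability at least $1/2$, a prefix $I$ with $\bigl||S\cap I|-x^I\bigr|\geq cD_{\rm H}$.
\end{theorem}

\begin{proof}
Put $r:=\ln k/\ln\kappa$. A prefix with one element has error $1/2$, so we may assume that $r\geq8$.

We build a forest with levels $1,\dots,d$ and at most $2k$ nodes, and add isolated nodes to bring their number to $2k$. It is convenient to view level $1$ as the children of a level $0$ that is not part of the population. For a leaf $i$, the path from its root to $i$ is the preorder prefix that ends at $i$, with the postorder prefix that ends just before $i$ removed. If $S$ contains such a path of $d$ nodes, then one of these two prefixes has error at least $d/4$. We will show that this happens with probability at least $1/2$.

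Call a nonempty set $A$ \emph{lean} if $|S\cap A|\leq|A|/4$. Taking $\delta=\eta=|A|/(4k)$ gives
\begin{equation}\label{eq:lean}
\PP[A\text{ is lean}]\leq
\begin{cases}
2\exp\left(-|A|/(8\kappa)\right)&\text{under (\ref{F})},\\
2\exp\left(-|A|^2/(16\kappa k)\right)&\text{under (\ref{H})}.
\end{cases}
\end{equation}
Write $B^+$ for the set of all children of the nodes of $B$.

(i) Let $L:=\lceil\kappa^2\rceil$ and $d:=\lfloor\ln k/\ln L\rfloor\geq\lfloor r/3\rfloor$. Level $0$ has one node, and every node above level $d$ has $L$ children, so there are at most $2L^d\leq2k$ nodes. Let $\mathcal B_0$ have level $0$ as its only member, and let $\mathcal B_{t+1}$ consist of all sets of size $2^{t+1}$ that are contained in $B^+$ for some $B\in\mathcal B_t$. Then
\[
|\mathcal B_t|\leq\prod_{j=1}^t\binom{L2^{j-1}}{2^j}\leq\prod_{j=1}^t(2L)^{2^j}\leq(4L^2)^{2^t}.
\]
By (\ref{eq:lean}), the probability that $B^+$ is lean for some $t<d$ and $B\in\mathcal B_t$ is at most
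\[
2\sum_{t\geq0}\left(4L^2e^{-L/(8\kappa)}\right)^{2^t}\leq\frac12,
\]
when $\kappa^*$ is large. If no such set is lean, then $|S\cap B^+|\geq L2^t/4\geq2^{t+1}$ for all $B\in\mathcal B_t$. We can then choose successively $B_{t+1}\in\mathcal B_{t+1}$ with $B_{t+1}\subset S\cap B_t^+$. The path to any node of $B_d$ lies in $S$.

(ii) Let $d:=\lfloor\log_4(r/2)\rfloor\geq1$, and let $K$ be a power of $2$ with $8\cdot16^d\kappa\leq K\leq16^{d+1}\kappa$. As we may take $\kappa^*\geq16$,
\[
2^d\ln K\leq2^d(d+2)\ln\kappa\leq2\cdot4^d\ln\kappa\leq\ln k.
\]
Let $N_d$ be the power of $2$ in $(k/2,k]$, and put $N_{d-j}:=N_dK^{1-2^j}$ for $1\leq j\leq d$. Then $1\leq N_0<\dots<N_d$ are powers of $2$, their sum is at most $2k$, and $N_{t+1}^2=KN_dN_t$. Let level $t$ have $N_t$ nodes, each with $N_{t+1}/N_t$ children when $t<d$.

If $B$ is a subset of level $t<d$ with $|B|\geq4^{-t}N_t$, then $|B^+|\geq4^{-t}N_{t+1}$, and so
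\[
\frac{|B^+|^2}{16\kappa k}\geq\frac{KN_dN_t}{16^d\kappa k}\geq4N_t.
\]
By (\ref{eq:lean}), the probability that $B^+$ is lean for some such $t$ and $B$ is at most $2\sum_t(2e^{-4})^{N_t}\leq1/2$. Suppose that none is lean. Let $B_0$ be level $0$ and put $B_{t+1}:=S\cap B_t^+$. By induction $|B_t|\geq4^{-t}N_t$. Hence $B_d$ is nonempty, and the path to any of its nodes lies in $S$.
\end{proof}

\noindent\textbf{Remarks.} \emph{(a)} Part (i) uses (\ref{F}) only through (\ref{eq:lean}). This holds whenever $\PP[S\cap A=\emptyset]\leq2^{-|A|}$ for all $A$, since $\EE\,e^{t|A\setminus S|}$ is then, for $t\geq0$, at most its value under independence. So every negatively associated sample needs slack of order $\ln k$ in the worst case. In particular, Theorem \ref{th:upper}(ii) cannot be obtained through negative dependence.

\emph{(b)} Two hierarchies form a totally unimodular system of constraints. We do not know whether slack of order $\ln\ln k$ suffices for (\ref{H}), with constant $\kappa$, for every totally unimodular system that includes the constraint on the sample size.

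\section{Using the Bounds}

\textbf{Bounded slack.} Fix $0<\gamma\leq1/2$, let $k$ be large, and take $\kappa=k^\gamma$. Tail bounds with $k^{1-\gamma}$ in the exponent then cost an amount of slack that does not depend on $k$. It is of order $\ln(1/\gamma)$ for (\ref{H}) and of order $1/\gamma$ for (\ref{F}).

\bigskip
\textbf{Random assignments.} Let the elements be agent--object pairs, where each of $k$ agents has a prescribed lottery over the objects. Take $\mathcal H_1$ to be the partition by agents, and $\mathcal H_2$ any hierarchy of constraints on the objects' side. Theorem \ref{th:upper}(ii) gives each agent exactly one object, with the prescribed probabilities. Each constraint of $\mathcal H_2$ is off by $O(\ln\ln k)$ units, and every set of pairs satisfies (\ref{H}) with a universal $\kappa$.

\bigskip
For a fixed $\kappa\geq\kappa^*$ and large $k$, the worst-case slack is as follows. The first column comes from the pivotal method, and the last from Newman, Neiman, and Nikolov [2012].
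\[
\begin{tabular}{|l||c|c|c|}
\hline
Number of hierarchies & 1 & 2 & 3\\ \hline\hline
No tail requirement & $<1$ & $<1$ & $\Omega(\ln k)$\\ \hline
Bound (\ref{H}) & $<1$ & $\Theta(\ln\ln k)$ & $\Omega(\ln k)$\\ \hline
Bound (\ref{F}) & $<1$ & $\Theta(\ln k)$ & $\Omega(\ln k)$\\ \hline
\end{tabular}
\]

\appendix
\section{Appendix. Two Classical Facts}

\begin{itemize}
\item \emph{Hoeffding's lemma.} If $\xi\in[-1,1]$ has mean $y$, then $\EE\,e^{t\xi}\leq\exp(ty+t^2/2)$ for all real $t$. See Hoeffding [1963].

\item \emph{Integrality of the quota polytope.} Given $x\in[0,1]^E$ and one or two hierarchies on $E$, the \emph{quota polytope} consists of all $y\in[0,1]^E$ with $\lfloor x^I\rfloor\leq y^I\leq\lceil x^I\rceil$ for every set $I$ of these hierarchies. It contains $x$, and all its vertices are in $\{0,1\}^E$, because its constraint matrix is totally unimodular. See Theorem 1 of Budish, Che, Kojima, and Milgrom [2013], and Knuth [1995] for the prefixes of two orders.
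\end{itemize}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.8em}\setlength{\itemindent}{-1.8em}\setlength{\itemsep}{0pt}}
\item Akbarpour, M. and A. Nikzad [2020], ``Approximate Random Allocation Mechanisms,'' \emph{Review of Economic Studies} 87, 2473--2510.
\item Arora, S., B. Barak, and D. Steurer [2015], ``Subexponential Algorithms for Unique Games and Related Problems,'' \emph{Journal of the ACM} 62(5).
\item Bansal, N. [2019], ``On a Generalization of Iterated and Randomized Rounding,'' \emph{STOC 2019}.
\item Bohus, G. [1990], ``On the Discrepancy of 3 Permutations,'' \emph{Random Structures and Algorithms} 1, 215--220.
\item Budish, E., Y.-K. Che, F. Kojima, and P. Milgrom [2013], ``Designing Random Allocation Mechanisms: Theory and Applications,'' \emph{American Economic Review} 103, 585--623.
\item Chekuri, C., J. Vondr\'ak, and R. Zenklusen [2011], ``Multi-Budgeted Matchings and Matroid Intersection via Dependent Rounding,'' \emph{SODA 2011}.
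\item Dadush, D., S. Garg, S. Lovett, and A. Nikolov [2019], ``Towards a Constructive Version of Banaszczyk's Vector Balancing Theorem,'' \emph{Theory of Computing} 15.
\item Deville, J.-C. and Y. Till\'e [1998], ``Unequal Probability Sampling Without Replacement Through a Splitting Method,'' \emph{Biometrika} 85, 89--101.
\item Doerr, B., T. Friedrich, C. Klein, and R. Osbild [2006], ``Unbiased Matrix Rounding,'' arXiv:cs/0604068.
\item Foster, D. P. and S. Hart [2024], ``Large Deviations Inequalities for Unequal Probability Sampling Without Replacement,'' arXiv:2411.03955.
\item Gandhi, R., S. Khuller, S. Parthasarathy, and A. Srinivasan [2006], ``Dependent Rounding and Its Applications to Approximation Algorithms,'' \emph{Journal of the ACM} 53, 324--360.
\item Harvey, N. J. A. and N. Olver [2014], ``Pipage Rounding, Pessimistic Estimators and Matrix Concentration,'' \emph{SODA 2014}.
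\item Hoeffding, W. [1963], ``Probability Inequalities for Sums of Bounded Random Variables,'' \emph{Journal of the American Statistical Association} 58, 13--30.
\item Knuth, D. E. [1995], ``Two-Way Rounding,'' \emph{SIAM Journal on Discrete Mathematics} 8, 281--290.
\item Lov\'asz, L., J. Spencer, and K. Vesztergombi [1986], ``Discrepancy of Set-Systems and Matrices,'' \emph{European Journal of Combinatorics} 7, 151--160.
\item Lyons, R. and S. Oveis Gharan [2018], ``Sharp Bounds on Random Walk Eigenvalues via Spectral Embedding,'' \emph{International Mathematics Research Notices} 2018(24).
\item Matou\v sek, J. [1999], \emph{Geometric Discrepancy}, Springer.
\item Newman, A., O. Neiman, and A. Nikolov [2012], ``Beck's Three Permutations Conjecture: A Counterexample and Some Consequences,'' \emph{FOCS 2012}.
\item Srinivasan, A. [2001], ``Distributions on Level-Sets with Applications to Approximation Algorithms,'' \emph{FOCS 2001}.
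\end{list}

\end{document}
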